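# Bounded-Order Local Control of Single-Output Ensembles with Damped Zeros: Constrained Model Matching up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In heterogeneous ensemble control, local controllers must jointly reproduce a desired transfer function under state and input constraints. Convex design methods fix a few poles per agent in advance, with no guarantee that so few remain adequate as the ensemble grows and its time scales spread. We give such a guarantee up to constant factors. We consider controllable single-input single-output agents and a stable target, all of order at most $n$, with a measured disturbance and local norm constraints. The agents' zeros and the target's poles are assumed uniformly damped, and non-minimum-phase zeros are allowed. We select $O(n^2)$ poles per agent with the following property. For any constraint-satisfying response of the ensemble to one step, local linear controllers with these poles attain at most $\Lambda$ times its $\mathcal H_2$ and $\mathcal H_\infty$ matching errors. They also satisfy the constraints, enlarged by $\Lambda$, for every disturbance of the same amplitude. The constant $\Lambda$ depends only on $n$ and the damping. No such result holds if agents select their poles independently, or if there are two aggregate outputs.

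## I. Introduction

Making many small devices behave like one prescribed linear system is a basic task in the control of virtual power plants. One approach divides the desired transfer function among the devices through dynamic participation factors [2], [3], in the spirit of the spectral decomposition in [4]. Peak constraints are then handled indirectly. Exact matching is obtained by a residual or normalizing factor, whose order in general grows with the number of distinct devices.

Grontas, Fisher and Dörfler [1] instead combine system level synthesis with a simple pole approximation (SPA). Each agent receives a fixed set of poles, constraints are imposed for chosen disturbances, and the resulting convex program is solved by dual consensus ADMM. Their test case uses ten poles per agent and a step disturbance.

This leaves open how much is lost in forming the program. The SPA suboptimality bound of [5] concerns the unconstrained problem, and its constant depends on the poles and residues of the unknown optimum. It gives no uniformity in the number of agents or in their time scales. It also does not compare local linear control with centralized nonlinear control, or say what constraints for a step imply for other disturbances.

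Our main contribution, Theorem 1, bounds these three losses at once for single-input single-output agents with damped zeros, local constraints and a damped target. The benchmark is any admissible set of trajectories for a unit step, however it was computed. Local controllers of order $O(n^2)$ come within a constant factor of it in both matching error and constraints, and the constraint bound holds for all disturbances of unit amplitude. Exact matching is preserved. Neither the order nor the factor depends on the number of agents, their ratings or their time constants. For devices with power, energy and ramp limits and a static target, we obtain an explicit feasibility test and a design with nine simple poles per device. Theorem 2 shows that coordinated pole selection and the restriction to one output are both necessary.

Exact matching is a Bézout equation with a separate bound on each unknown. Corona theorems give bounds independent of the number of generators (see [6] and its references), but do not bound the degree of the solution. The degree-dependent estimates of [7] concern a fixed number of polynomials. We need uniformity in both respects. Our proof follows the classical pattern of gluing local solutions by a partition of unity, and uses contour estimates of the kind found in [7]. The new step is to schedule the agents across frequency bands so that each takes part in boundedly many crossovers.

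Section II formulates the problem. Section III gives the pole selection and its analysis. Section IV treats energy resources and the two impossibility results, and Section V concludes.

*Notation:* We write $a\lesssim b$ if $a\le cb$ with $c$ depending only on the parameters $n,\zeta$ of Assumption 1, and $a\asymp b$ if also $b\lesssim a$. Let $\beta(r)=\min\{r,1/r\}$. Roots are counted with multiplicity. The $\mathcal H_2$ and $\mathcal H_\infty$ norms refer to $|z|>1$ and may be infinite.

## II. Problem Formulation and Background

Agents $i=1,\dots,N$ have scalar inputs and outputs and obey
$$x_i^{t+1}=A_ix_i^t+B_iu_i^t,\qquad y_i^t=C_ix_i^t+D_iu_i^t,\qquad x_i^0=0 .$$
Their constraints are $\|[x_i^t;u_i^t]\|_i\le1$, where $\|\cdot\|_i$ is an arbitrary norm. All agents measure a scalar disturbance $w$, and $\sum_i y_i$ should follow $\Phi_{\rm des}w$. Unlike in [1], $w$ acts only through the controllers, and there are no further coupling constraints.

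**Assumption 1.** There are $n\ge1$ and $\zeta\in(0,1]$ such that:

1. Each $(A_i,B_i)$ is controllable of dimension at most $n$, and each agent has a nonzero transfer function.
2. $\Phi_{\rm des}\neq0$ is real, rational, proper and stable, of order at most $n$.
3. Each invariant zero of each agent, and each pole of $\Phi_{\rm des}$, satisfies $\big||z|-1\big|\ge\zeta|z-1|$. $\square$

Item 3 is a discrete-time damping condition. Every real $z\ge0$ satisfies it with $\zeta=1$. It therefore permits arbitrarily slow modes, non-minimum-phase zeros and the zero at $z=1$ of a storage device. The agents' poles are unrestricted.

We use the variable $s=1-z^{-1}$, which maps $\{|z|\ge1\}\cup\{\infty\}$ onto $\Delta=\{|1-s|\le1\}$. A sequence has transform $\hat y(s)=\sum_t y^t(1-s)^t$. Let $\delta(s)$ be the distance from $s$ to $\partial\Delta$.

Let $F_i$ be the deadbeat gain of agent $i$, and put $\xi_i=u_i-F_ix_i$. The controllable canonical form gives
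$$[\hat x_i;\hat u_i]=v_i(s)\hat\xi_i,\qquad \hat y_i=b_i(s)\hat\xi_i ,$$
where $v_i$ and $b_i$ are real polynomials of degree at most $n$, the first vector-valued, and $v_i(0)\ne0$. Write $\Phi_{\rm des}=f(s)=b_0(s)/a_0(s)$ in lowest terms. The roots of $a_0$ lie outside $\Delta$. By Assumption 1.3,
$$\delta(\alpha)\ge\zeta|\alpha|\quad\text{for every root $\alpha$ of }a_0,b_1,\dots,b_N.\tag{1}$$

We seek local controllers
$$u_i=F_ix_i+\Xi_iw\tag{2}$$
with stable filters $\Xi_i$. Their state and input responses are $v_i\Xi_i$, and their output responses are $\Phi_{y,i}=b_i\Xi_i$.

A *step schedule* is any collection of trajectories that satisfies the dynamics and constraints for all $t\ge0$. Its *mismatch* is
$$e(s)=f(s)-s\sum\nolimits_i\hat y_i(s).$$
Thus $e=0$ exactly when the aggregate output is the desired unit step response. Any controller that respects the constraints under a unit step produces a step schedule, even if it is centralized, nonlinear and knows the disturbance in advance. For linear controllers, $e=\Phi_{\rm des}-\sum_i\Phi_{y,i}$ is the error minimized in [1].

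We will use asymptotic Bode magnitudes. For $a(s)=\sum_j a^{(j)}s^j$, define
$$[a](r)=\max_j|a^{(j)}|r^j,$$
using $\|\cdot\|_i$ for the coefficients of $v_i$. If $a\neq0$ has degree at most $m$, then $\log[a]$ is convex and piecewise linear in $\log r$, with slopes in $\{0,\dots,m\}$. It has at most $m$ *corners*.

For a multiset $Z$ and $s\neq0$, put
$$\pi_Z(s)=\prod_{\alpha\in Z}\frac{|s-\alpha|}{\max\{|s|,|\alpha|\}} .$$
Each factor is at most $2$. It is at least $c/(1+c)$ if $|s-\alpha|\ge c|s|$ or $|s-\alpha|\ge c|\alpha|$. The Mahler measure and the largest coefficient of a polynomial are comparable, with constants depending only on the degree. Applying this to $a(|s|\,\cdot)$ shows that a scalar polynomial of degree at most $3n$ with roots $Z$ satisfies
$$|a(s)|\asymp[a](|s|)\,\pi_Z(s).\tag{3}$$
If $[a]$ has no corner in $[|s|/4,4|s|]$, the non-dominant terms sum to at most $2\sum_{j\ge1}4^{-j}$ times the dominant one. Hence
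$$|a(s)|\ge[a](|s|)/3.\tag{4}$$

Finally, define the collar $\mathcal K=\{s:\delta(s)<\zeta|s|/4\}$. For $s\in\mathcal K$ and a root $\alpha$ as in (1), we have $|s-\alpha|\ge\zeta|\alpha|-\zeta|s|/4$, which implies $|s-\alpha|\ge3\zeta|s|/8$. Together with (1) and (3), this gives
$$|b_i(s)|\asymp[b_i](|s|)\ \text{ on }\mathcal K\ \ (i\ge1),\qquad |a_0(s)|\asymp[a_0](|s|)\ \text{ on }\mathcal K\cup\Delta.\tag{5}$$

## III. Main Results

### A. Pole Selection

Let $r_k=2^{-k}$ for $k\ge0$. The *bands* $\{r_k<|s|\le2r_k\}$ cover $\Delta\setminus\{0\}$. Define the capacities, the demand and their scaled ratios by
$$c_i=\frac{[b_i]}{[v_i]},\qquad \varphi=\frac{[b_0]}{[a_0]},\qquad \mu_i(k)=\frac{c_i(r_k)}{\gamma\,\varphi(r_k)} .$$
The constant $\gamma=\gamma(n,\zeta)>0$ is fixed in the proof of Lemma 5.

Agent $i$ is *regular* at $k$ if none of $[b_i],[v_i],[b_0],[a_0]$ has a corner in $[r_k/16,32r_k]$. In that case (4) applies to $b_i$ and $b_0$ throughout
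$$\Omega_k=\{r_k/4<|s|<8r_k\}.$$
Each corner affects at most ten consecutive indices. An agent is therefore irregular at no more than $40n$ indices, and its regular indices form at most $4n+1$ maximal intervals, called *runs*. On a run, $\mu_i(k)$ is a constant multiple of $2^{mk}$ for some integer $m$.

An *offer* $\nu$ consists of an interval $I_\nu$ of indices and a size $\kappa_\nu>0$. Agents make offers as follows.

- A run on which $\mu_i$ is constant gives one offer of that size.
- On any other run, the part where $\mu_i\ge1$ gives one offer of size $1$. The remaining part is a *tail*. A tail is *rising* if $\mu_i$ at least doubles at each step, and *falling* if it at least halves.
- Order all rising tails of the ensemble by their last index, latest first. Separately, order all falling tails by their first index, earliest first. Break ties once and for all. For a tail containing $k$, let $V(k)$ be the sum of the values at $k$ of this tail and of its predecessors that contain $k$. Whenever $1\le V(k)<4$, the tail gives an offer with interval $\{k\}$ and size $\mu_i(k)$.

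**Lemma 1.** Each tail gives at most two offers, at consecutive indices. Each offer of agent $i$ satisfies $\kappa_\nu\le\mu_i(k)$ on $I_\nu$. If the offers containing $k$ have total size less than $1$, then $\sum_{i\text{ regular at }k}\mu_i(k)<5$. $\square$

*Proof.* Suppose a rising tail contains $k$ and $k+1$. Every predecessor that contains $k$ also contains $k+1$, so $V(k+1)\ge2V(k)$. For falling tails, the same argument gives $V(k)\ge2V(k+1)$. This proves the first claim, and the second holds by construction.

Suppose the rising tails have total value at least $2$ at $k$. Their partial sums have increments below $1$, so the last partial sum below $4$ is at least $2$. Their offers therefore have total size at least $1$. The same holds for falling tails.

Under the hypothesis of the third claim, each kind of tail thus contributes less than $2$. Constant runs contribute less than $1$, and no offer of size $1$ is present. $\blacksquare$

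Call $k$ *pooled* if the offers containing it have total size less than $1$. For each such $k$ we add one more offer, a *pool*, with interval $\{k\}$ and size $1$. Its members are the set $G_k$ of agents that are irregular at $k$. Put $\bar c_k=\sum_{i\in G_k}c_i(r_k)$.

If $G_k\ne\emptyset$, choose $j$ maximizing $\sum_{i\in G_k}|b_i^{(j)}|r_k^j/[v_i](r_k)$. Let $\sigma_i\in\{\pm1\}$ be the sign of $b_i^{(j)}$, and set
$$q_k=\sum_{i\in G_k}\frac{\sigma_ib_i}{[v_i](r_k)},\qquad\text{so that}\qquad [q_k](r_k)\ge\frac{\bar c_k}{n+1}.\tag{6}$$

The offers now have total size at least $1$ at every index. Sharing the demand proportionally would change a long offer's share whenever another offer starts or ends, and each change would cost poles. The next lemma avoids this by an earliest-deadline rule.

**Lemma 2.** Suppose each $k\ge0$ belongs to finitely many offers, of total size at least $1$. Then there are loads $0\le\lambda_\nu(k)\le\kappa_\nu$, zero outside $I_\nu$, with $\sum_\nu\lambda_\nu(k)=1$ for all $k$. Each load takes in succession the values $0$, a partial value, $\kappa_\nu$ and $0$, possibly omitting some. In particular, it changes at most three times. $\square$

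*Proof.* Loads change only at *events*, the first of which is $k=0$. At an event, unload the expired offers. Restore the total load to $1$ by first filling the partially loaded offer, if one remains, and then filling never-used offers containing $k$, one at a time. At most one offer $\nu^*$ is left partially loaded.

If there is such an offer, let $\nu$ be the loaded offer that ends first, with ties resolved in favor of $\nu^*$. If $\nu\ne\nu^*$ and its entire load fits into the spare size of $\nu^*$, move that load to $\nu^*$ and retire $\nu$. Repeat until this is no longer possible. The next event, if any, is the first index at which a loaded offer has expired.

A retired offer ends no later than every offer that remains loaded, so it has expired by the next event. Hence every offer containing an event index is either loaded or never used, and the total can always be restored.

If $\nu^*$ stays partially loaded, then either it expires at the next event, or a load exceeding its spare size expires then. In the second case $\nu^*$ is filled. A full offer changes only by dropping permanently to zero. $\blacksquare$

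**Algorithm 1** (pole selection).

1. Form the offers, the pools and the polynomials $q_k$.
2. Compute the loads of Lemma 2.
3. For each agent $i$, let $J_i$ be the set of $k$ such that $\lambda_\nu(k)\ne\lambda_\nu(k+1)$ for one of its offers or for a pool to which it belongs.
4. Output the polynomial $\chi_i$ obtained by deleting all factors with roots in $\Delta$ from
$$a_0\,b_i\prod_{k\in J_i}(1+s/r_k)^{12n}\prod_{k\text{ pooled},\ i\in G_k}q_k.\tag{7}$$

Each run gives at most three offers, so $|J_i|\le9(4n+1)+80n\le125n$. The degree of (7) is therefore at most $d-3n$, where $d=1600n^2$. We make no attempt to optimize constants.

### B. Control Design

Given the $\chi_i$, take $\Xi_i=p_i/\chi_i$ in (2) and solve
$$\begin{aligned}\underset{\deg p_i\le d}{\text{minimize}}\quad&\Big\|f-\sum\nolimits_i b_ip_i/\chi_i\Big\|\\ \text{subject to}\quad&\|[x_i^t;u_i^t]\|_i\le\Lambda\quad\text{for all }i,\ t\text{ and }\|w\|_\infty\le1,\end{aligned}\tag{8}$$
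in the $\mathcal H_2$ or $\mathcal H_\infty$ norm. Each agent has $d+1$ real variables and a private convex constraint. The cost depends on a sum of linear images of these variables, which is the aggregative form addressed in [1].

Algorithm 1 is a one-time coordination step that uses model data from all agents. The resulting controllers run without communication.

### C. Performance Analysis

We first turn the loads into a rational partition of unity.

**Lemma 3.** Let $r>0$, and let $Z$ consist of at most $2n$ points outside $\{r/2<|s|<2r\}$. There is a rational $H$ such that $(1+s/r)^{12n}H$ is a polynomial of degree at most $12n$ and
$$\big|H(s)-\mathbf 1_{|s|\le r}\big|\lesssim\beta(|s|/r)^{4n}\,\pi_Z(s)\qquad(\operatorname{Re}s\ge0,\ s\neq0).\quad\square$$

*Proof.* Rescale to $r=1$. Split $Z$ into its points $Z^-$ of modulus at most $1/2$ and its points $Z^+$ of modulus at least $2$. Put
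$$Q^-=s^{6n-|Z^-|}\prod_{\alpha\in Z^-}(s-\alpha),\qquad Q^+=\prod_{\alpha\in Z^+}(1-s/\alpha).$$
These polynomials are coprime and $\deg Q^-=6n$. The map $(X,Y)\mapsto XQ^-+YQ^+$ is therefore a bijection from pairs of polynomials of degree below $6n$ to polynomials of degree below $12n$.

The parameters $\alpha\in Z^-$ and $1/\alpha$, $\alpha\in Z^+$, lie in the closed disc of radius $1/2$, and coprimality holds on this whole compact parameter set. The inverse maps are thus uniformly bounded. Solve $XQ^-+YQ^+=(1+s)^{12n-1}$ and set $H=YQ^+/(1+s)^{12n-1}$.

In the right half-plane, $|1+s|\ge\max\{1,|s|\}$. For $|s|\le1$ this gives
$$|1-H|\lesssim|Q^-|\le|s|^{4n}\pi_{Z^-},\qquad \pi_{Z^+}\ge2^{-2n}.$$
For $|s|>1$ we have $|Y|\lesssim|s|^{6n-1}$ and $|Q^+|\le|s|^{2n}\pi_{Z^+}$, so
$$|H|\lesssim|s|^{-4n}\pi_{Z^+},\qquad\pi_{Z^-}\ge2^{-2n}.\qquad\blacksquare$$

For an offer $\nu$ of agent $i$, let $Z_\nu$ be the roots of $b_i$. For a pool at $k$, let $Z_\nu$ be the roots of $q_k$ outside $\{r_k/2<|s|<4r_k\}$, with $Z_\nu=\emptyset$ if $G_k=\emptyset$. In both cases $Z_\nu$ avoids this annulus for every $k\in I_\nu$. For an agent's offer, this follows from regularity and (4).

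**Lemma 4.** There are rational functions $\Psi_\nu$ such that, on $\Delta\setminus\{0\}$,
$$\sum_\nu\Psi_\nu=1,\qquad |\Psi_\nu(s)|\lesssim\kappa_\nu\,\pi_{Z_\nu}(s)\max_{k\in I_\nu}\beta(|s|/r_k)^{4n}.\tag{9}$$
Each $\Psi_\nu$ is bounded at $s=\infty$. Its denominator divides the product of $(1+s/r_k)^{12n}$ over those $k$ with $\lambda_\nu(k)\ne\lambda_\nu(k+1)$. $\square$

*Proof.* Realize the change of loads from $k$ to $k+1$ by transfers $\tau_k(\nu,\nu')\ge0$, from offers whose load decreases to offers whose load increases. For each positive transfer, let $H_{k,\nu,\nu'}$ be the filter of Lemma 3 for the radius $r_k$ and the combined multiset $Z_\nu\cup Z_{\nu'}$. The lemma applies because $k\in I_\nu$ and $k+1\in I_{\nu'}$. Define
$$\Psi_\nu=\lambda_\nu(0)+\sum_{k,\nu'}\Big(\tau_k(\nu',\nu)H_{k,\nu',\nu}-\tau_k(\nu,\nu')H_{k,\nu,\nu'}\Big).$$
All filters at one index share a denominator, however many partners $\nu$ has there. This proves the claims about its form.

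The transfers at each index total at most $1$, and the filters decay geometrically in $k$ at any fixed $s\neq0$. The sum over $\nu$ therefore converges absolutely. The transfers cancel in pairs, leaving $1$.

Let $s$ lie in band $j$. Replacing each filter by its indicator turns $\Psi_\nu(s)$ into $\lambda_\nu(j)$. This number vanishes unless $j\in I_\nu$, and in that case $\pi_{Z_\nu}(s)\ge2^{-n}$ and $\beta(|s|/r_j)\ge1/2$. It thus obeys the bound in (9).

The replacement involves at most three indices $k$. At each, $k$ or $k+1$ belongs to $I_\nu$, and the transfers involving $\nu$ total at most $\kappa_\nu$. Lemma 3 and $\pi_{Z_{\nu'}}\le2^n$ bound the replacement error as required. $\blacksquare$

Next we show that each pool can meet the demand of its band, up to the local mismatch of the benchmark. Fix a step schedule with mismatch $e$, and define
$$\mathcal S_k=\{s\in\Delta\cap\Omega_k:\delta(s)>\zeta|s|/16\},\qquad \varepsilon_k=\sup_{\mathcal S_k}|e| .$$

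**Lemma 5.** Let $\nu$ be the pool at $k$. There are rational functions $\theta_{i,k}$, $i\in G_k$, and $e_k$ with
$$f=\sum_{i\in G_k}b_i\theta_{i,k}+e_k .$$
Each $a_0q_k\theta_{i,k}$ is a polynomial of degree at most $3n$. On $\Delta$, outside a finite set,
$$[v_i](|s|)\,|\theta_{i,k}(s)|\,\pi_{Z_\nu}(s)\lesssim\beta(|s|/r_k)^{-4n},\qquad |e_k(s)|\lesssim\varepsilon_k\,\beta(|s|/r_k)^{-n}.\tag{10}$$
$\square$

*Proof.* Write $r=r_k$.

*Step 1: bounds from the schedule.* The sequences $\xi_i$ are bounded. Hence $g_i=s\hat\xi_i$ is holomorphic inside $\Delta$, where $f=\sum_ib_ig_i+e$.

Fix $s_0\in\mathcal S_k$. Choose a real functional $\ell$ of dual norm one such that $[\ell v_i](r)=[v_i](r)$. The constraints give $|\ell[x_i^t;u_i^t]|\le1$, so
$$|\ell v_i(s)\,g_i(s)|\le|s|/\delta(s).$$
The polynomial $\ell v_i$ has at most $n$ roots. Some circle about $s_0$, of radius between $\zeta|s_0|/64$ and $\zeta|s_0|/32$, therefore stays at distance $\gtrsim r$ from all of them. On this circle $|s|/\delta(s)\lesssim1$, and $|\ell v_i|\gtrsim[v_i](r)$ by (3). The maximum principle yields
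$$|g_i|\lesssim1/[v_i](r)\quad\text{on }\mathcal S_k.$$

*Step 2: removing the regular agents.* Let $h=\sum_{i\notin G_k}b_ig_i/f$. If this sum is nonempty, (4) gives $|f|\gtrsim\varphi(r)$ on $\Omega_k$. By Step 1 and Lemma 1,
$$|h|\le c\sum_{i\notin G_k}c_i(r)/\varphi(r)\le5c\gamma\quad\text{on }\mathcal S_k,$$
where $c=c(n,\zeta)$ does not depend on $\gamma$. Fix $\gamma=1/(10c)$. Then $\tilde g_i=g_i/(1-h)$ and $\tilde e=e/(1-h)$ are holomorphic on $\mathcal S_k$ and satisfy
$$f=\sum_{i\in G_k}b_i\tilde g_i+\tilde e,\qquad|\tilde g_i|\lesssim1/[v_i](r),\qquad|\tilde e|\le2\varepsilon_k.\tag{11}$$
Evaluate (11) at a point of $[r/2,r]\subset\mathcal S_k$ whose distance from the roots of $b_0$ is $\gtrsim r$. By (3), this gives $\varphi(r)\lesssim\bar c_k+\varepsilon_k$.

If $\bar c_k\le\varepsilon_k$, take $\theta_{i,k}=0$ and $e_k=f$. Then (10) follows from (5). From now on we may assume $\varphi(r)+\varepsilon_k\lesssim\bar c_k$.

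*Step 3: interpolation.* Put $\rho=\zeta r/(100n)$. Let $Z^\circ$ be the roots $\alpha$ of $q_k$ with $r/2<|\alpha|<4r$ and $\operatorname{dist}(\alpha,\Delta)\le\rho$. Let $U$ be the union of the closed discs of radius $\rho$ about them.

A component of $U$ containing $\alpha\in Z^\circ$ has diameter at most $2n\rho\le\zeta|\alpha|/25$. If $\alpha\in\Delta$ and $\delta(\alpha)\ge\zeta|\alpha|/8$, the component lies in $\mathcal S_k$. Otherwise it lies in $\mathcal K\cap\Omega_k$.

Near each component contained in $\mathcal S_k$, keep the functions of Step 2. Near each other component, use instead
$$\tilde g_i=\frac{c_i(r)}{\bar c_k}\,\frac{f}{b_i},\qquad\tilde e=0 .$$
By (5) and $\varphi(r)\lesssim\bar c_k$, these functions are holomorphic and also satisfy (11). Thus (11) holds on a neighborhood of $U$.

Let $T_i$ and $T_0$ be the Hermite interpolants of $\tilde g_i$ and $\tilde e$ at $Z^\circ$, taken to be zero if $Z^\circ$ is empty. With $W(s)=\prod_{\alpha\in Z^\circ}(s-\alpha)$, the interpolant of a function $g$ is
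$$\frac1{2\pi\mathrm i}\oint_{\partial U}\frac{g(\omega)}{W(\omega)}\,\frac{W(\omega)-W(s)}{\omega-s}\,d\omega .$$
The contour has length at most $2\pi n\rho$ and distance at least $\rho\asymp r$ from $Z^\circ$. Consequently the interpolants, which have degree below $n$, satisfy
$$[T_i](r)\lesssim1/[v_i](r),\qquad[T_0](r)\lesssim\varepsilon_k .$$

*Step 4: distributing the remainder.* The polynomial
$$M=b_0-a_0\Big(\sum_{i\in G_k}b_iT_i+T_0\Big)$$
has degree at most $3n$. By (11), it vanishes on $Z^\circ$ with multiplicity. Moreover, by (6),
$$[M](r)\lesssim[a_0](r)\big(\varphi(r)+\bar c_k+\varepsilon_k\big)\lesssim[a_0](r)\,[q_k](r).$$
The number of members enters this estimate only through $\bar c_k$. Define
$$\theta_{i,k}=T_i+\frac{\sigma_i}{[v_i](r)}\,\frac{M}{a_0q_k},\qquad e_k=T_0 .$$
The required identity follows from (6), and the degree claim is immediate.

A root of $q_k$ in neither $Z^\circ$ nor $Z_\nu$ has modulus below $4r$ and distance above $\rho$ from $\Delta$. Hence, on $\Delta$, (3) gives
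$$|q_k(s)|\gtrsim[q_k](|s|)\,\pi_{Z^\circ}(s)\,\pi_{Z_\nu}(s),\qquad |M(s)|\lesssim[M](|s|)\,\pi_{Z^\circ}(s).$$
Using (5) and the bounds on slopes, we obtain
$$\Big|\frac{M}{a_0q_k}(s)\Big|\,\pi_{Z_\nu}(s)\lesssim\frac{[M]}{[a_0][q_k]}(|s|)\lesssim\beta(|s|/r)^{-3n}.$$
Moving from $r$ to $|s|$ increases each of $[v_i],[T_i],[T_0]$ by a factor of at most $\beta(|s|/r)^{-n}$. This proves (10). $\blacksquare$

We also need the inequality of Boyd and Doyle [8]: the impulse response of a stable scalar discrete-time system of order $m$ has $\ell_1$ norm at most $2m+1$ times its $\mathcal H_\infty$ norm.

**Theorem 1.** Under Assumption 1, there is $\Lambda=\Lambda(n,\zeta)$ such that the output of Algorithm 1 has the following property. For every step schedule, with mismatch $e$, there are real polynomials $p_i$ of degree at most $d=1600n^2$ such that the controllers (2) with $\Xi_i=p_i/\chi_i$ satisfy
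$$\sup_t\|[x_i^t;u_i^t]\|_i\le\Lambda\|w\|_\infty\quad\text{for all $i$ and all bounded }w,$$
and
$$\Big\|\Phi_{\rm des}-\sum_i\Phi_{y,i}\Big\|_{\mathcal H_2}\le\Lambda\|e\|_{\mathcal H_2},\qquad\Big\|\Phi_{\rm des}-\sum_i\Phi_{y,i}\Big\|_{\mathcal H_\infty}\le\Lambda\|e\|_{\mathcal H_\infty}.$$
In particular, the value of (8) is at most $\Lambda$ times the infimum of $\|e\|$ over all step schedules. If some step schedule has $e=0$, the matching is exact. $\square$

*Proof.* Write $\Psi_{(k)}$ for the function $\Psi_\nu$ of the pool at $k$, and set
$$\Xi_i=\sum_{\nu\text{ offer of agent }i}\Psi_\nu\frac{f}{b_i}+\sum_{k\text{ pooled},\ i\in G_k}\Psi_{(k)}\theta_{i,k}.\tag{12}$$
There are at most $3(4n+1)+40n$ terms.

For a term of the first kind, (3), (5) and (9) give, on $\Delta$,
$$[v_i](|s|)\,\Big|\Psi_\nu\frac f{b_i}\Big|\lesssim\kappa_\nu\,\frac{\varphi(|s|)}{c_i(|s|)}\max_{k\in I_\nu}\beta(|s|/r_k)^{4n}\le\sup_{k\in I_\nu}\frac{\kappa_\nu\varphi(r_k)}{c_i(r_k)}\le\frac1\gamma .$$
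Here we used Lemma 1 and the fact that the logarithmic slopes of $\varphi/c_i$ lie in $[-2n,2n]$. Terms of the second kind are bounded by multiplying (9) and (10). Therefore, outside a finite set,
$$[v_i](|s|)\,|\Xi_i(s)|\lesssim1\quad\text{on }\Delta.\tag{13}$$

Since $v_i(0)\ne0$, (13) shows that $\Xi_i$ has no pole in $\Delta$. By Lemmas 4 and 5, the product of $\Xi_i$ and (7) is a polynomial of degree at most $d$. Hence $\Xi_i=p_i/\chi_i$ with $\deg p_i\le d$.

Next consider the error $e^\star=f-\sum_ib_i\Xi_i$. Since $\sum_\nu\Psi_\nu=1$, we have $e^\star=\sum_{k\text{ pooled}}\Psi_{(k)}e_k$. By (9) and (10),
$$|e^\star(s)|\lesssim\sum_{k\ge0}\varepsilon_k2^{-|j-k|}\quad\text{for $s\in\Delta$ in band }j.\tag{14}$$
As $\varepsilon_k\le\|e\|_{\mathcal H_\infty}$, the $\mathcal H_\infty$ bound follows.

The part of $\partial\Delta$ in band $j$ has length $\lesssim r_j$. By (14) and Young's convolution inequality,
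$$\|e^\star\|_{\mathcal H_2}^2\lesssim\sum_j\Big(\sum_kr_k^{1/2}\varepsilon_k\,2^{-|j-k|/2}\Big)^2\lesssim\sum_kr_k\varepsilon_k^2 .$$
Write $e(s)=\sum_t\eta_t(1-s)^t$. On $\mathcal S_k$ we have $|1-s|\le\exp(-c'r_k)$ with $c'=\zeta/64$. Also $\sum_t(t+1)^{-1/2}\exp(-c'r_kt)\lesssim r_k^{-1/2}$. The Cauchy–Schwarz inequality then gives
$$r_k\varepsilon_k^2\lesssim\sum_t|\eta_t|^2\,\big(r_k(t+1)\big)^{1/2}\exp(-c'r_kt).$$
Because the $r_k$ are dyadic, the weight of $|\eta_t|^2$ has a sum over $k$ that is bounded uniformly in $t$. Thus $\sum_kr_k\varepsilon_k^2\lesssim\|e\|_{\mathcal H_2}^2$, which proves the $\mathcal H_2$ bound.

All model data and the $\chi_i$ are real. Averaging $\Xi_i(s)$ with $\overline{\Xi_i(\bar s)}$ makes $p_i$ real and preserves (13) and both error bounds.

Finally, let $\ell$ be any real functional of dual norm one. The stable system $\ell v_i\Xi_i$ has order at most $d+n$, and its $\mathcal H_\infty$ norm is $\lesssim1$ by (13). By [8], its $\ell_1$ norm is $\lesssim1$. Taking the supremum over $\ell$ proves the constraint bound. $\blacksquare$

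**Remark 1.** In contrast to the bound in [5], the constant $\Lambda$ does not depend on an optimal solution. The price is a constant-factor guarantee rather than convergence to the optimum. Dividing all $\Xi_i$ by $\Lambda$ restores the original constraints and matches $\Phi_{\rm des}/\Lambda$ with error at most $\|e\|$.

The selected poles may be repeated. One can approximate $\chi_i$ by a real polynomial of degree $d+n$ with simple roots outside $\Delta$. This gives responses with at most $d+n$ simple poles and the same bounds, up to arbitrarily small additive terms.

**Remark 2.** The condition on zeros cannot simply be dropped. The agent $y^t=u^t+u^{t-1}$ tracks a unit step exactly with the input $1,0,1,0,\dots$. Yet every stable response of this agent vanishes at $z=-1$, so its $\mathcal H_\infty$ error for $\Phi_{\rm des}=1$ is at least $1$.

## IV. Test Case

### A. Device Model

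A device $(E,P,R)$ has energy, power and ramp limits
$$\Big|\sum_{\tau\le t}y^\tau\Big|\le E,\qquad|y^t|\le P,\qquad|y^t-y^{t-1}|\le R,$$
with $y^{-1}=0$. We allow $E=\infty$ or $R=\infty$, in which case the corresponding state is omitted. The target is the droop response $\Phi_{\rm des}=1$. Assumption 1 holds with $n=2$ and $\zeta=1$.

For real $r\in(0,1]$, a sequence bounded by $1$ has a transform bounded by $1/r$ at $s=r$. Applying this to the three limits shows that $m(s)=s\hat y(s)$ satisfies
$$|m(r)|\le\min\{Er,\ P,\ R/r\}.\tag{15}$$

### B. An Explicit Design

**Proposition 1.** For these devices and $\Phi_{\rm des}=1$, a step schedule with zero mismatch can exist only if
$$\sum_i\min\{E_ir_k,\ P_i,\ R_i/r_k\}\ge1\quad\text{for all }k\ge0.\tag{16}$$
Conversely, under (16) there are responses with $\sum_i\Phi_{y,i}=1$ that stay within $50$ times the limits for all $\|w\|_\infty\le1$. Each has at most nine poles, all simple and of the form $z=1-2^{-k}$. $\square$

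*Proof.* Necessity follows from (15).

For the converse, put $\mu_i(k)=5\min\{E_ir_k,P_i,R_i/r_k\}$. Device $i$ makes one offer of size $\min\{1,5P_i\}$, on the interval where $\mu_i$ is at least that size. Its remaining indices form at most one rising and one falling tail, which make offers as in Section III-A. By (16) and the proof of Lemma 1, the offers have total size at least $1$ at every index, so no pools are needed.

Apply Lemma 2, and let $\lambda_i(k)$ be the total load of device $i$, with $\lambda_i(-1)=0$. Let $h_k$ be the filter with impulse response $r_k(1-r_k)^t$, so that $h_0=1$. Set
$$\Phi_{y,i}=\sum_{k\ge0}\big(\lambda_i(k)-\lambda_i(k-1)\big)h_k .$$
These responses sum to $h_0=1$. The first offer and the two tails each contribute at most three poles.

The load of an offer $\nu$ is a nonnegative combination of indicators of intervals $[k,l]\subseteq I_\nu$, with total weight at most $\kappa_\nu$. Such an indicator contributes $h_k-h_{l+1}$, where $h_\infty=0$. This filter has the following peak gains.

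- Its gain to power is at most $2$.
- Its step response is nonnegative, so its gain to energy is $1/r_{l+1}-1/r_k\le2/r_l$. The case $l=\infty$ occurs only when $E_i=\infty$.
- Its impulse response starts at $r_k-r_{l+1}$, decreases to an infimum of at least $-r_{l+1}$, and then tends monotonically to zero. Its gain to ramp is thus at most $2r_k$.

Since $\kappa_\nu\le5\min\{E_ir_l,P_i,R_i/r_k\}$, each offer uses at most ten times each limit. A device makes at most five offers. $\blacksquare$

### C. Limits of Bounded-Order Design

In the test case of [1], an agent's poles depend only on its own model, the target and a fixed spiral. No rule of that kind achieves the guarantee of Theorem 1. The guarantee also fails for two outputs.

**Theorem 2.** Fix any $\Lambda\ge1$.

1. Suppose a rule assigns to each device a list of at most $L$ stable poles, counted with multiplicity, using only its own $(E,P,R)$. Then some pair of devices has a step schedule with zero mismatch for $\Phi_{\rm des}=1$, but no proper responses with the assigned poles both sum to $1$ and stay within $\Lambda$ times the limits under a unit step.
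2. For every $N\ge2$, there are $N+1$ devices, each feeding two aggregate outputs through a fixed vector, that can track the step response of the target $[0;1]$ exactly within their limits. Yet every stable real rational design with $\mathcal H_\infty$ error at most $1/4$ in each output, and within $\Lambda$ times the limits under a unit step, gives some device a response of order at least $N-1$. $\square$

*Proof.* 1) We choose generators $(\infty,1,R_j)$, $j=1,\dots,L+1$, inductively. Let $\mathcal W_j$ be the space of proper rational functions whose poles, each of multiplicity at most $L$, belong to the lists of the first $j-1$ generators. This space is finite-dimensional, and $\sup_{0<r\le1}|r\,m(r)|$ is a norm on it, with $m$ written in the variable $s$. Hence, for some $K_j>0$,
$$|m(0)|\le K_j\sup_{0<r\le1}|r\,m(r)|\quad\text{for all }m\in\mathcal W_j .$$
Choose $0<R_j<\min\{1,1/(\Lambda K_j)\}$.

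Let $a=\min_jR_j$, and pair the battery $(1/a,1,\infty)$ with generator $j$. Giving $(1-a)^{t+1}$ to the battery and the rest of the step to the generator is an admissible schedule with zero mismatch.

Suppose the required responses exist, with $m$ for the generator and $1-m$ for the battery. By (15), $m(0)=1$ and $|r\,m(r)|\le\Lambda R_j$, so $m\notin\mathcal W_j$. Thus $m$ has a pole that belongs to the list of generator $j$ and to no earlier list. This is also a pole of $1-m$. If all $L+1$ pairs admitted such responses, the battery's list would contain $L+1$ distinct poles, which is impossible.

2) Let $\eta=1/(20\Lambda)$. Put $\rho_j=\eta^{2j}$ for $0\le j<N$, and $\rho_N=0$. Device $0$ has limits $(\infty,1,\infty)$ and output $[y_0;0]$. Device $j=1,\dots,N$ has limits $(1/\rho_j,1,\rho_{j-1})$ and output $[(-1)^jy_j;y_j]$. The trajectories
$$y_j^t=(1-\rho_j)^{t+1}-(1-\rho_{j-1})^{t+1}$$
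are nonnegative, satisfy their limits and sum to $1$. Hence $y_0=-\sum_{j\ge1}(-1)^jy_j$ is admissible as well, and the tracking is exact.

Consider a design as in the statement, with responses $m_j$ and output errors
$$e_1=m_0+\sum_{j\ge1}(-1)^jm_j,\qquad e_2=\sum_{j\ge1}m_j-1 .$$
At $s_k=\eta^{2k-1}$, $k=1,\dots,N$, inequality (15) gives $|m_j(s_k)|\le\Lambda\eta^{2|j-k|-1}$ for $j\notin\{0,k\}$. These terms sum to at most $4\Lambda\eta=1/5$. Now
$$m_0+(-1)^k=e_1-(-1)^ke_2+\sum_{j\ge1}\big((-1)^k-(-1)^j\big)m_j ,$$
so $|m_0(s_k)+(-1)^k|\le1/2+2/5<1$. The real rational function $m_0$ therefore alternates in sign at $N$ points of $(0,1]$, where it has no poles. It has at least $N-1$ zeros, so its order is at least $N-1$. $\blacksquare$

The first output in part 2 can be read as a coupling constraint among the devices. Theorem 1 therefore does not extend to general coupling constraints either.

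## V. Conclusion

For single-input single-output agents with damped zeros, local norm constraints, a measured disturbance and a damped target, $O(n^2)$ coordinated poles per agent suffice up to constant factors in cost and constraints. The comparison is with arbitrary centralized responses to a step, and the resulting bounds hold for all bounded disturbances. They are uniform in the ensemble size and the time scales. Independent pole selection and a second aggregate output each destroy this uniformity.

The constants in the general proof are large, so Theorem 1 is a scaling result rather than a tuning rule. Open questions include the best dependence of $\Lambda$ on $n$ and $\zeta$, the case of agents with several inputs, and a peer-to-peer version of Algorithm 1 that keeps model data private.
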